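# A short proof of the consistency of the gap bootstrap for massive data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main theorem of Lahiri, Spiegelman, Appiah and Rilett (2012), the consistency of the Gap Bootstrap II variance estimator. The gaps that make the method cheap to compute also make the scores nearly a martingale difference sequence. One elementary lemma based on this fact controls the true variance, the bootstrap variances and the sampling window covariances. The only result on mixing sequences that we quote is a covariance inequality. The proof covers vector parameters and singular covariance matrices, and it gives convergence in $L^1$ with an explicit bound. We also show that two further assertions in that paper, both concerning a growing number of rows, need a different normalization, and we prove corrected versions.

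## 1. Introduction

Resampling a massive data set is expensive, because the estimator must be recomputed many times at full scale. Lahiri, Spiegelman, Appiah and Rilett (2012), hereafter LSAR, proposed the *Gap Bootstrap* for data recorded in short stretches separated by long gaps, such as rush hour traffic counts on successive days. Their principal method, Gap Bootstrap II, applies the bootstrap of Efron (1979) to each time slot. It then combines the resulting variances through correlations estimated by the sampling window method [cf. Politis and Romano (1994)]. Their main result, Theorem 4.2, states that this estimator is consistent.

The proof in LSAR treats three quantities by three arguments. It computes the true variance from a covariance inequality. It handles the bootstrap variances by a law of large numbers, whose proof is left to the reader. For the correlations, which are the hard part, it refers to the consistency theory of block resampling [Lahiri (2003), Theorem 3.1], and that theory rests on the central limit theorem for strongly mixing sequences. We know of no other published proof.

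The difficulty behind the last step is that, with only $2+\delta$ moments, a squared window sum need not have a variance. Truncation overcomes this once the squared sums are known to be uniformly integrable. That argument is due to Carlstein (1986); see also Fukuchi (1999) and Tewes, Politis and Nordman (2019, Theorem 3). Uniform integrability is a hypothesis in those results. It is usually verified through a central limit theorem, or through the mixingale decomposition of McLeish (1975). For block resampling of heterogeneous arrays, see Gonçalves and White (2002) and Calhoun (2018).

The *key observation here is that, because of the gaps, subtracting a single conditional expectation already gives an adequate martingale approximation*. Its error is bounded by the same covariance inequality that is needed for the true variance. This yields one lemma on sums over $b$ consecutive days, and the three quantities above correspond to three values of $b$. A second observation is that the correlations need not be shown to converge, since only their boundedness matters. The central limit theorem, the block resampling theorem and the separate law of large numbers then drop out, and no nondegeneracy assumption is needed.

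Martingale approximation itself goes back to Gordin (1969), and it has been applied to variance estimation by Atchadé and Cattaneo (2011), among others. Our truncation step is Carlstein's. What we add is the reduction of the whole theorem to the simplest forms of these two devices.

Section 2 describes the data and Section 3 the estimators. Section 4 states the results, and Section 5 contains some closing comments. The conditions and complete proofs are in the Appendix.

## 2. The data structure and the estimation problem

Let $\{\mathbf Y_t\}_{t\in\mathbb Z}$ be a multivariate time series. On each of $m$ days, $p$ consecutive values are recorded and the next $q\ge1$ are skipped. The $n=mp$ observations are
$$
\mathbf X_{(a-1)p+j}=\mathbf Y_{(a-1)(p+q)+j},\qquad 1\le j\le p,\quad 1\le a\le m .
$$
We arrange them in a $p\times m$ array, with time slot $j$ as row $j$ and day $a$ as column $a$. The sequence of columns is stationary. Different rows may have different distributions, and the entries of a column may be strongly dependent.

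Let $\hat\theta_n$ be an estimator of a parameter $\theta\in\mathbb R^s$, computed from the whole array. The problem is to estimate $\operatorname{Var}(\hat\theta_n)$. All limits are taken as $m\to\infty$.

## 3. Resampling methodology

### 3.1. Basic framework

Let $\hat\theta_{jn}$ be the estimator of $\theta$ computed from row $j$. Let $\theta^*_{jn}$ be the same estimator computed from $m$ draws with replacement from that row. Write $E_*$ and $\operatorname{Var}_*$ for moments given the data, and put $\hat\Sigma_{jn}=\operatorname{Var}_*(\theta^*_{jn})$.

We use $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and we put $\|U\|_u=(E|U|^u)^{1/u}$.

### 3.2. Gap Bootstrap I

The first method of LSAR is meant for homogeneous rows. It estimates the variance of $\bar\theta_n=p^{-1}\sum_j\hat\theta_{jn}$. After collecting terms, their estimator is
$$
\hat V_{\rm I}=p^{-1}\sum_{j=1}^p\hat\Sigma_{jn}-p^{-1}\sum_{j=1}^p(\hat\theta_{jn}-\bar\theta_n)(\hat\theta_{jn}-\bar\theta_n)' . \tag{1}
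$$

### 3.3. Gap Bootstrap II

The second method assumes that $\hat\theta_n$ is close to $\sum_jw_{jn}\hat\theta_{jn}$, for known weights $w_{jn}\ge0$ with sum $1$. Choose a window length $\ell$ and put $I=m-\ell+1$. For $1\le i\le I$, let $\tilde\theta^{(i)}_{jn}$ be the estimator computed from row $j$ of columns $i,\dots,i+\ell-1$. Define
$$
\xi^{(i)}_j=\ell^{1/2}\bigl(\tilde\theta^{(i)}_{jn}-\hat\theta_n\bigr),\qquad S_{jk}=I^{-1}\sum_{i=1}^I\xi_j^{(i)}\xi_k^{(i)\prime}.
$$
The estimator is
$$
\hat V_{\rm II}=\sum_{j,k=1}^p w_{jn}w_{kn}\,\hat\Sigma_{jn}^{1/2}\,\bigl[S_{jj}^{-1/2}S_{jk}S_{kk}^{-1/2}\bigr]\,\hat\Sigma_{kn}^{1/2}. \tag{2}
$$
The bracket is the sampling window correlation matrix of LSAR, in which the factor $\ell^{1/2}$ cancels. If $S_{jj}$ is singular, $S_{jj}^{-1/2}$ denotes the Moore–Penrose inverse of $S_{jj}^{1/2}$.

## 4. Theoretical results

The two theorems are numbered as in LSAR.

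### 4.1. Consistency of the Gap Bootstrap I estimator

**Theorem 4.1.** *If conditions (A.1) and (A.2) of the Appendix hold, then*
$$
m\bigl[\hat V_{\rm I}-\operatorname{Var}(\bar\theta_n)\bigr]\to0\qquad\text{in probability.}
$$

LSAR state this result with the factor $n$, but their proof works with the factor $m$. With $n$ the assertion fails even for i.i.d. normal data (Remark A.2).

### 4.2. Consistency of the Gap Bootstrap II estimator

The main result is the following.

**Theorem 4.2.** *Suppose that conditions (C.1)–(C.4) of the Appendix hold and that $\ell/m\to0$.*

*(a) If $p$ is fixed, then*
$$
n\bigl[\hat V_{\rm II}-\operatorname{Var}(\hat\theta_n)\bigr]\to0\qquad\text{in }L^1\text{, and hence in probability.}
$$

*(b) If $p$ depends on $n$ in any way, then for all large $m$,*
$$
m\,E\bigl|\hat V_{\rm II}-\operatorname{Var}(\hat\theta_n)\bigr|\le K\varepsilon_n^{1/2}.
$$
*Here $\varepsilon_n\to0$ is given by (3) below, and $K$ depends only on $s$ and on the constants $C,\delta$ in (C.1). In particular, the conclusion of (a) holds whenever $p^2\varepsilon_n\to0$.*

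Part (a) is the theorem proved in LSAR, with a stronger mode of convergence. They do not list a condition on $\ell$, but the block resampling theorem they invoke requires $\ell\to\infty$ and $\ell/m\to0$. We use only the second requirement, and it cannot simply be omitted. For example, take sample means of i.i.d. $N(0,1)$ data with $p=2$ and $\ell=m-1$. The estimated correlation tends to $-1$, so $n\hat V_{\rm II}\to0$ in probability, whereas $n\operatorname{Var}(\hat\theta_n)=1$.

LSAR also remark, without proof, that their theorem extends to $p\to\infty$ if the remainders in (C.3) are uniform over the rows. The next result shows that an additional restriction, such as the one in (b), is needed.

**Proposition 4.3.** *Let $p\to\infty$ at any rate and let $\ell/m\to0$. There is an example satisfying (C.1)–(C.4), uniformly over the rows, in which $n\operatorname{Var}(\hat\theta_n)=1$ and $n\hat V_{\rm II}\to\infty$ in probability.*

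## 5. Concluding remarks

The proof shows why the two resampling schemes in Method II fit together. The bootstrap variance of a row is essentially a sampling window variance with windows of one column. When the gaps are long, all window lengths $o(m)$ estimate the same matrix. Dividing by one estimate of scale and multiplying by the other, as (2) does, therefore has an effect of order $o(m^{-1})$ only. For fixed $p$ this is the required accuracy $o(n^{-1})$. For growing $p$, Theorem 4.2(b) gives a sufficient condition for that accuracy, which we do not claim to be sharp.

## Appendix: Proofs

### A.1. Proof of consistency of Method II

#### A.1.1. Conditions

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all $A\in\sigma(\mathbf Y_u:u\le t)$ and all $B\in\sigma(\mathbf Y_u:u\ge t+k)$. Given $\mathbb R^s$-valued score functions $\psi_j$, put
$$
Z_{aj}=\psi_j(\mathbf X_{(a-1)p+j}),\qquad T_j^{(i)}(b)=b^{-1/2}\sum_{a=i}^{i+b-1}Z_{aj},\qquad T_j=T_j^{(1)}(m).
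$$
Let $T_j^*$ be $T_j$ computed from the bootstrap sample of row $j$. The conditions of LSAR are as follows.

**(C.1)** For some $C,\delta\in(0,\infty)$ and $r=2+\delta$, we have $EZ_{1j}=0$ and $E|Z_{1j}|^r<C$ for all $j$, and $\sum_{k\ge1}\alpha(k)^{\delta/r}<\infty$.

**(C.2)** $n^{1/2}\bigl\|\hat\theta_n-\sum_jw_{jn}\hat\theta_{jn}\bigr\|_2\to0$.

**(C.3)** The three norms
$$
\bigl\|m^{1/2}(\hat\theta_{jn}-\theta)-T_j\bigr\|_2,\qquad
\bigl\|m^{1/2}(\theta^*_{jn}-\theta)-T^*_j\bigr\|_2,\qquad
\bigl\|\ell^{1/2}(\tilde\theta^{(i)}_{jn}-\theta)-T^{(i)}_j(\ell)\bigr\|_2
$$
tend to $0$, uniformly in $j$.

**(C.4)** $q\to\infty$ and $p\sum_jw_{jn}^2=O(1)$.

Uniformity in $j$ is automatic for fixed $p$. By stationarity, the third norm in (C.3) does not depend on $i$. The second half of (C.4) will not be used.

In (C.3) we have corrected three misprints in the displays of LSAR.

- The centering $\theta$ is omitted there, which amounts to the special case $\theta=0$.
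- The window sum lacks its factor $\ell^{-1}$. Since correlations are scale free, the proof below also covers the printed form, with $\ell^{-1/2}$ in place of $\ell^{1/2}$ in the definition of $\xi_j^{(i)}$.
- The *mean square* of the bootstrap remainder is displayed as $o(m^{-1/2})$. Their accompanying text restates the condition with the $L^2$ *norm* of this order, and we follow the text. The displayed version would not suffice. It allows an estimator that doubles the sample mean whenever the sample has ties, and for i.i.d. $N(0,1)$ data the bootstrap variance of that estimator is asymptotically four times too large.

Let $\kappa_n$ be the largest of $m^{1/2}\|\hat\theta_n-\sum_jw_{jn}\hat\theta_{jn}\|_2$ and all the norms in (C.3). Put
$$
\eta=8\sum_{k\ge q}\alpha(k)^{\delta/r},\qquad \varepsilon_n=\kappa_n+(\ell/m+\eta)^{\delta/(2r)}. \tag{3}
$$
The hypotheses of Theorem 4.2 give $\eta\to0$ and $\varepsilon_n\to0$.

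#### A.1.2. Proofs

We take $m$ so large that $\ell\le m/2$ and $\varepsilon_n\le1$, and hence $\eta\le1$. The letter $K$ denotes constants depending only on $C$, $\delta$ and $s$. Every bound in the proof of Theorem 4.2 is for a fixed $n$. The law of the series may therefore change with $n$, provided that $\alpha(\cdot)$ remains an upper bound for its mixing coefficients.

We quote the inequality of Davydov (1968) [cf. Hall and Heyde (1980), Corollary A.2]. If real variables $U,V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, and $r>2$, then
$$
|\operatorname{Cov}(U,V)|\le8\alpha^{1-2/r}\|U\|_r\|V\|_r .
$$

Let $\mathcal F_a$ be generated by the first $a$ columns, with $\mathcal F_0$ trivial. Columns $a$ and $a+h$ are at least $hq$ time units apart. Put $\rho_h=8\alpha(hq)^{\delta/r}$ for $h\ge1$. If $U$ is $\mathcal F_a$-measurable and $V$ depends only on columns $a+h,a+h+1,\dots$, then
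$$
|\operatorname{Cov}(U,V)|\le\rho_h\|U\|_r\|V\|_r,\qquad\text{and}\qquad \sum_{h\ge1}\rho_h\le\eta. \tag{4}
$$
Finally, put
$$
\Gamma_{jk}=EZ_{1j}Z_{1k}',\qquad Q_{jk}(b)=\frac1{m-b+1}\sum_{i=1}^{m-b+1}T_j^{(i)}(b)\,T_k^{(i)}(b)' .
$$

**Lemma A.1.** *For all $i,j,k$,*
$$
\bigl|E\,T_j^{(i)}(b)T_k^{(i)}(b)'-\Gamma_{jk}\bigr|\le K\eta\qquad(1\le b\le m), \tag{5}
$$
$$
E\bigl|Q_{jk}(b)-\Gamma_{jk}\bigr|\le K(b/m+\eta)^{\delta/(2r)}\qquad(1\le b\le m/2). \tag{6}
$$

**Proof.** Apply $4xy=(x+y)^2-(x-y)^2$ to each matrix entry and rescale. It then suffices to treat real variables $Z_a$, each a function of column $a$, with $EZ_a=0$, $EZ_a^2=\sigma^2$ and $\|Z_a\|_r\le1$. Write $T^{(i)}$ for their normalized window sums and $Q$ for the average of the $(T^{(i)})^2$. Expanding the square and using (4) gives $|E(T^{(i)})^2-\sigma^2|\le2\eta$. This proves (5).

Next put $H_a=E(Z_a\mid\mathcal F_{a-1})$ and $D_a=Z_a-H_a$, so that $\|H_a\|_r\le1$ and $\|D_a\|_r\le2$. With sums over the $i$th window, write
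$$
T^{(i)}=G+e,\qquad G=b^{-1/2}\sum D_a,\qquad e=b^{-1/2}\sum H_a .
$$
For $a\le a'$, the variable $H_a$ is measurable with respect to $\mathcal F_{a-1}\subset\mathcal F_{a'-1}$. Hence
$$
|EH_aH_{a'}|=|EH_aZ_{a'}|\le\rho_{a'-a+1},\qquad\text{so that}\qquad Ee^2\le2\eta .
$$

For the martingale part, $E|G|^r\le K$. This bound is classical [Dharmadhikari, Fabian and Jogdeo (1968)], and its proof is short. Taylor's formula gives
$$
|x+y|^r\le|x|^r+r|x|^{r-2}xy+K\bigl(|x|^{r-2}y^2+|y|^r\bigr).
$$
Take for $x$ a partial sum of the $D_a$ in the window, and for $y$ the next term. The term linear in $y$ has mean zero. Let $u$ be the largest $r$th absolute moment of these partial sums. Hölder's inequality and summation give $u\le Kb(u^{1-2/r}+1)$. Thus $u\le1$ or $u^{2/r}\le2Kb$, and in both cases $E|G|^r\le b^{-r/2}u\le K$.

Now truncate. For $M>0$ put $W_i=\min\{(T^{(i)})^2,M\}$, and let $\bar W$ be the average of the $W_i$. Then
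$$
0\le (T^{(i)})^2-W_i\le2e^2+(2G^2-M)_+\le2e^2+2^{r/2}|G|^rM^{-\delta/2},
$$
so $E|Q-\bar W|\le4\eta+KM^{-\delta/2}$. Each window meets fewer than $2b$ windows, and there are at least $m/2$ windows in all. We have $|\operatorname{Cov}(W_i,W_{i'})|\le M^2$ always, and $|\operatorname{Cov}(W_i,W_{i'})|\le\eta M^2$ for disjoint windows by (4). Hence $\operatorname{Var}(\bar W)\le4M^2\tau$, where $\tau=b/m+\eta$. Altogether,
$$
E|Q-\sigma^2|\le2E|Q-\bar W|+(\operatorname{Var}\bar W)^{1/2}+|EQ-\sigma^2|\le K\bigl(\tau+M^{-\delta/2}+M\tau^{1/2}\bigr).
$$
Taking $M=\tau^{-1/r}$ proves (6). ∎

We need two elementary facts about matrices. First, for random vectors or matrices, the Cauchy–Schwarz inequality gives
$$
E|UV'-U_0V_0'|\le\|U-U_0\|_2\|V\|_2+\|U_0\|_2\|V-V_0\|_2. \tag{7}
$$
Second, nonnegative definite matrices satisfy the well-known inequality
$$
|A^{1/2}-B^{1/2}|^2\le|A-B|. \tag{8}
$$
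Indeed, if $v$ is a unit eigenvector of $A^{1/2}-B^{1/2}$ with eigenvalue $\lambda$, then $|v'(A-B)v|=|\lambda|\,v'(A^{1/2}+B^{1/2})v\ge\lambda^2$.

**Proof of Theorem 4.2.** Since $n=mp$, it is enough to prove (b). Put
$$
\Gamma=\sum_{j,k}w_{jn}w_{kn}\Gamma_{jk},\qquad B_j=m\hat\Sigma_{jn}.
$$
By (5), $\|T_j^{(i)}(b)\|_2\le K$ for every $b$. We apply the lemma three times.

*The true variance $(b=m)$.* The vector $m^{1/2}(\hat\theta_n-\theta)$ is within $2\kappa_n$ of the mean zero vector $\sum_jw_{jn}T_j$ in $L^2$. In particular, $\|\hat\theta_n-\theta\|_2\le Km^{-1/2}$. Subtracting means does not increase an $L^2$ distance, so (7) and (5) give
$$
\bigl|m\operatorname{Var}(\hat\theta_n)-\Gamma\bigr|\le K\varepsilon_n. \tag{9}
$$

*The bootstrap variances $(b=1)$.* Subtracting conditional means does not increase an $L^2$ distance either. So $m^{1/2}(\theta^*_{jn}-E_*\theta^*_{jn})$ is within $\kappa_n$ of $T_j^*-E_*T_j^*$ in $L^2$. The latter vector has conditional variance $Q_{jj}(1)-m^{-1}T_jT_j'$, and hence $L^2$ norm at most $K$. By (7) and (6),
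$$
E|B_j-\Gamma_{jj}|\le K\kappa_n+E|Q_{jj}(1)-\Gamma_{jj}|+K/m\le K\varepsilon_n. \tag{10}
$$

*The window covariances $(b=\ell)$.* We have
$$
\bigl\|\xi_j^{(i)}-T_j^{(i)}(\ell)\bigr\|_2\le\kappa_n+\ell^{1/2}\|\hat\theta_n-\theta\|_2\le\kappa_n+K(\ell/m)^{1/2}\le K\varepsilon_n .
$$
Averaging (7) over $i$ and using (6), we get
$$
E|S_{jk}-\Gamma_{jk}|\le K\varepsilon_n. \tag{11}
$$

It remains to combine these bounds. Let $\Xi_j$ be the $s\times I$ matrix with columns $I^{-1/2}\xi_j^{(i)}$, so that $S_{jk}=\Xi_j\Xi_k'$. Put $O_j=S_{jj}^{-1/2}\Xi_j$. Then $O_jO_j'$ is the orthogonal projection onto the range of $\Xi_j$, so $|O_j|\le1$. Also $S_{jj}^{1/2}O_j=\Xi_j$. Define
$$
L=\sum_jw_{jn}B_j^{1/2}O_j,\qquad L_0=\sum_jw_{jn}S_{jj}^{1/2}O_j .
$$
By (2),
$$
m\hat V_{\rm II}=LL',\qquad\text{while}\qquad L_0L_0'=\sum_{j,k}w_{jn}w_{kn}S_{jk}.
$$
The weights are nonnegative with sum $1$, so (11) gives $E|L_0L_0'-\Gamma|\le K\varepsilon_n$, and hence $\|L_0\|_2\le K$. By (8), (10) and (11),
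$$
\|L-L_0\|_2\le\max_j\bigl(E|B_j-S_{jj}|\bigr)^{1/2}\le K\varepsilon_n^{1/2}.
$$
Now (7) yields $E|m\hat V_{\rm II}-\Gamma|\le K\varepsilon_n^{1/2}$. Together with (9), this proves the theorem. ∎

**Proof of Proposition 4.3.** Let the data be i.i.d. $N(0,1)$, with $\theta=0$, $\psi_j(x)=x$, $w_{jn}=1/p$ and $q\to\infty$. Let the estimator based on $k$ values from a row be their mean plus the constant $c_k=p^{-1/4}k^{-1/2}$. Let $\hat\theta_n=\bar X+c_m$, where $\bar X$ is the grand mean. Then (C.1)–(C.4) hold and $n\operatorname{Var}(\hat\theta_n)=1$. The number $t=\ell^{1/2}(c_\ell-c_m)>0$ satisfies
$$
t\to0,\qquad pt^2\to\infty. \tag{12}
$$

Let $g_j$ and $v_j^2$ be the empirical mean and variance of $T_j^{(1)}(\ell),\dots,T_j^{(I)}(\ell)$. Almost surely $v_j>0$, and $f_j(x)=x(x^2+v_j^2)^{-1/2}$ is odd and increasing. Since $\xi_j^{(i)}=T_j^{(i)}(\ell)+t-\ell^{1/2}\bar X$, Jensen's inequality gives
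$$
m\hat V_{\rm II}=\frac1I\sum_i\Bigl(\frac1p\sum_jB_j^{1/2}S_{jj}^{-1/2}\xi_j^{(i)}\Bigr)^2
\ge\Bigl(\frac1p\sum_jB_j^{1/2}f_j\bigl(g_j+t-\ell^{1/2}\bar X\bigr)\Bigr)^2 .
$$
We have $\operatorname{Var}(\ell^{1/2}\bar X)=\ell/(mp)=o(t^2)$. So, with probability tending to $1$, the last average is at least $p^{-1}\sum_jF_j$, where $F_j=B_j^{1/2}f_j(g_j+t/2)$.

The $F_j$ are i.i.d., with $EF_j^2\le EB_j\le1$. Changing the sign of the data shows that
$$
2EF_1/t=E\Bigl\{B_1^{1/2}\,t^{-1}\bigl[f_1(g_1+t/2)-f_1(g_1-t/2)\bigr]\Bigr\}.
$$
Now $Eg_1^2\le2\ell/I\to0$, so $(g_1,v_1,B_1)\to(0,1,1)$ in probability by (6) and (10). By the mean value theorem, the nonnegative variable in braces tends to $1$ in probability. Fatou's lemma gives $\liminf EF_1/t\ge1/2$. By Chebyshev's inequality and (12), $P(p^{-1}\sum_jF_j\ge t/4)\to1$. Therefore $P(n\hat V_{\rm II}\ge pt^2/16)\to1$. ∎

Beyond (C.3), the argument uses only (12). It therefore applies also to $c_k=1/k$, $p=m$ and $\ell=\lceil m^{2/3}\rceil$. In that case the bias is of the usual order, and even the window estimators have remainders $o(m^{-1/2})$.

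### A.2. Proof of consistency of Method I

#### A.2.1. Conditions

The conditions of LSAR for Method I are the following.

**(A.1)** The pairs $(\hat\theta_{jn},\hat\theta_{kn})$, $j\ne k$, all have the same law. The sequence $\hat\theta_{1n},\dots,\hat\theta_{pn}$ is $m_0$-dependent, where $m_0=o(p)$ and $p\to\infty$.

**(A.2)** We have $m\operatorname{Var}(\hat\theta_{1n})\to\Sigma$ and $m\operatorname{Cov}(\hat\theta_{1n},\hat\theta_{2n})\to\Lambda$. The variables $m|\hat\theta_{1n}-\theta|^2$ are uniformly integrable. Finally, $mp^{-1}\sum_j\hat\Sigma_{jn}\to\Sigma$ in probability.

#### A.2.2. Proof of Theorem 4.1

Put $U_j=m^{1/2}(\hat\theta_{jn}-E\hat\theta_{jn})$, and let $\bar U$ be the average of the $U_j$. Once $p-1>m_0$, the vectors $U_1$ and $U_p$ are independent. All pairs have the same law, so the $U_j$ are pairwise independent and identically distributed. Hence $E|\bar U|^2=O(1/p)$ and $m\operatorname{Var}(\bar\theta_n)\to0$. By (1),
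$$
m\hat V_{\rm I}=mp^{-1}\sum_j\hat\Sigma_{jn}-p^{-1}\sum_jU_jU_j'+\bar U\bar U' .
$$
Let $N_j$ be a fixed entry of $U_jU_j'$. By (A.2), these variables are uniformly integrable. Truncation at $p^{1/4}$ and pairwise independence give
$$
E\Bigl|p^{-1}\sum_jN_j-EN_1\Bigr|\le2E\bigl[|N_1|\,\mathbf 1(|N_1|>p^{1/4})\bigr]+p^{-1/4}\to0 .
$$
Thus $p^{-1}\sum_jU_jU_j'\to\Sigma$ in probability. The last part of (A.2) now gives $m\hat V_{\rm I}\to0$ in probability. ∎

**Remark A.2.** Row means of i.i.d. $N(0,1)$ data satisfy (A.1) and (A.2) when $p\to\infty$. In this case $n\operatorname{Var}(\bar\theta_n)=1$. By (1), $n\hat V_{\rm I}$ is distributed as $m^{-1}\chi^2_{p(m-1)}-\chi^2_{p-1}$, with the two terms independent. The maximum of the $\chi^2_{p-1}$ density tends to $0$, so $P(|n\hat V_{\rm I}-1|\le1)\to0$. Hence $m$ cannot be replaced by $n$ in Theorem 4.1.
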